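# Coprime Batch-Size Control for Federated Learning: A Least-Common-Multiple Law for the Accuracy Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *federated learning* (FL) at the network edge, a deadline on each round limits the batch sizes that devices can process. The round–batch law of Yang, Wang, and Huang then guarantees convergence only above an accuracy floor inversely proportional to the sum of the batch sizes. We ask which function of the batch sizes governs the floor when the devices' computation is unchanged but the server may process their uploads in any way. For additive gradient noise, the answer is the *least common multiple* (LCM). First, we construct two analytic losses with identically distributed uploads, so that no server can beat order 1/LCM. Second, we show that a server given the sample gradients at the initial model attains order 1/LCM, in every dimension and for every number of local steps. Batch sizes $b$ and $b+1$ thus act as one batch of size $b(b+1)$. The shortest deadline permitting accuracy $\epsilon$ grows as $\ln(1/\epsilon)$ rather than $1/\epsilon$. Finally, when the noise may depend arbitrarily on the model, we prove matching bounds for finitely randomized servers in which only the largest batch size appears.

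## I. Introduction

*Federated learning* (FL) trains a model across edge devices without collecting their data [1]. In each round, a device takes $H$ steps of *stochastic gradient descent* (SGD) and uploads the result. Computation time is proportional to the batch size, which makes the batch size a natural control variable for latency. Yang, Wang, and Huang [2] optimize it with the learning rate and $H$ held fixed. Their design rests on the guarantee that
$$N_\epsilon=\frac{\alpha}{\epsilon-\beta/B}\tag{1}$$
rounds of weighted averaging reach accuracy $\epsilon$, where $B$ is the sum of the local batch sizes. The law has a pole at $\epsilon=\beta/B$, below which it promises nothing.

Existing work on this floor follows two directions. The first proves lower bounds for particular update rules. Woodworth et al. [3] and Glasgow et al. [4] show that noise biases local SGD even when all devices share one loss. The bounds in [4] are sharp for plain averaging but, as its authors note, do not cover a server learning rate. Recent sharp results treat SCAFFOLD with constant steps [5] and the fixed points of deterministic local updates [6]. The second direction reduces the floor by changing the devices' computation, for example by shrinking the local learning rate [7], [8] or extrapolating between two learning rates [9]. Algorithm-independent bounds such as [10] permit these changes and vanish as the number of rounds grows. Neither direction determines what batch-size control can achieve with the best possible server.

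We approach this question through *aliasing*. The server observes a Markov chain only every $H$ steps, and different dynamics can look identical at that sampling rate. The phenomenon is classical for sampled linear systems [11], and coprime sampling rates are a known remedy in signal processing [12]. Here the sampling rate $H$ is fixed, and we find that coprime batch sizes can play the same role. Our findings are the following.

- **A floor for every server:** Let $M$ be the *least common multiple* (LCM) of the batch sizes. No server can guarantee a squared gradient norm below order $\eta^2L^2H\sigma^2/M$, even for a scalar analytic loss with additive noise.

- **Achievability of the LCM law:** For additive noise, a calibrated server attains order $\eta L\sigma^2/M$ in every dimension. The dependence on batch sizes is therefore optimal. The two bounds match up to a universal constant at the largest learning rate allowed in [2], and at all admissible learning rates if $H=2$ or the model is scalar.

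- **A largest-batch law for general noise:** For model-dependent noise in high dimension, the floor of finitely randomized servers has order $\eta^2L^2H\sigma^2/\bar b$, where $\bar b$ is the largest batch size.

Section II describes the model, and Section III proves the aliasing bound. Sections IV and V treat additive and model-dependent noise, respectively. Section VI gives examples, and Section VII concludes.

## II. Models and Metrics

### A. Federated Learning Model

A server and $K$ devices minimize a loss $F:\mathbb R^D\to\mathbb R$, starting from the model $0$. Device $k$ holds a finite dataset $\mathcal D_k$ with differentiable sample losses $l(w;j)$. Given a model $w^{(0)}$ and a batch size $b$, it computes
$$w^{(t+1)}=w^{(t)}-\frac{\eta}{b}\sum_{i=1}^{b}\nabla l\big(w^{(t)};j_{t,i}\big),\qquad 0\le t<H,\tag{2}$$
and uploads $w^{(H)}$. The samples $j_{t,i}$ are independent and uniform on $\mathcal D_k$. As in [2], quantization is neglected and $\eta$ and $H$ are fixed.

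A *server* is any measurable, possibly randomized, strategy with a fixed finite number of rounds. Using all past uploads, it selects devices, assigns their batch sizes, and sends each one an arbitrary model. At the end it outputs a model $\hat w$. This includes weighted averaging, server momentum, adaptive server optimizers, and robust aggregation.

### B. Device Heterogeneity Model

Device $k$ may use any batch size in a finite set $\mathcal S_k$. Let $\bar b$ be the largest available size. We define the *effective batch size* as
$$M=\begin{cases}\operatorname{lcm}\big(\bigcup_k\mathcal S_k\big),&\text{if all devices share one data distribution},\\ \max_k\operatorname{lcm}(\mathcal S_k),&\text{if the distributions may differ}.\end{cases}$$
Following [2], a round with batch size $b$ takes device $k$ the time $T_k^{\sf cmm}+HWb/f_k$. Here $T_k^{\sf cmm}$ is its upload latency, $W$ the workload per sample, and $f_k$ its computation speed. A deadline $\tau$ thus allows all $b\le f_k(\tau-T_k^{\sf cmm})/(HW)$.

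### C. Performance Metrics

A *task* specifies the sample losses of all devices. A target $\epsilon$ is *attainable* on a class of tasks if some server achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$ on every task in the class. The *accuracy floor* is the infimum of the attainable targets. The metric of [2] corresponds to taking $\hat w$ to be a uniformly chosen global iterate.

## III. Analysis of Batch-Size Aliasing

### A. Preliminaries

Throughout, $H\ge2$ and $\eta LH\le1$. This range contains the learning rates allowed in [2], the largest of which satisfies $\eta LH\ge\sqrt3-1$. All tasks satisfy the following conditions, which imply the assumptions of [2].

**Assumption 1 (Smooth, Bounded Loss).** The gradient $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Gradient Estimation).** On every device and at every $w$, the sample gradient has mean $\nabla F(w)$ and variance at most $\sigma^2$.

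A task has *additive noise* if $\nabla l(w;j)=\nabla F(w)+z_j$ for fixed *noise vectors* $z_j$. We write
$$\mathcal E(b)=\min\Big\{L\Delta,\ \frac{\eta^2L^2H\sigma^2}{b}\Big\}.$$

The following estimate is a variant of the iterate-bias bound in [4].

**Lemma 1 (Mean Upload).** *Run (2) from $w$, and let $m(w)=(w-\mathbb E\,w^{(H)})/(\eta H)$. Let $\xi_s$ be the error of the mini-batch gradient at step $s$. If $\mathbb E\|\sum_{s<t}\xi_s\|\le\nu$ for all $t<H$, then*
$$\|m(w)-\nabla F(w)\|\le\tfrac34\|\nabla F(w)\|+2\eta L\nu.\tag{3}$$
*The choice $\nu=\sigma\sqrt{(H-1)/b}$ is always valid.*

*Proof:* See Appendix A.

### B. Lower Bound for Every Server

**Theorem 1 (Aliasing).** *There are two additive-noise tasks with $D=1$ and analytic losses $F_1,F_2$ such that:*

1. *They have the same noise vectors, and $F_1'(0)=F_2'(0)$.*
2. *Their uploads have the same distribution for every device, every available batch size, and every starting model.*
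3. *For every $w$, $\ \frac12\big(F_1'(w)^2+F_2'(w)^2\big)\ge2^{-10}\mathcal E(M)$.*

*Consequently, every server has $\mathbb E\,F_i'(\hat w)^2\ge2^{-10}\mathcal E(M)$ on one of the two tasks.*

*Proof:* See Appendix B.

The result extends to every $D$ by adding unused coordinates.

**Remark 1 (Origin of the LCM).** The two losses are periodic. Most samples advance the model by about $1/H$ of a period, so the gradients cancel over one round. Rare samples keep the noise unbiased by pushing the model backward. This push must be a whole number of periods after division by each available batch size, which forces a common multiple.

## IV. Optimal Batch-Size Control with Additive Noise

### A. Problem Formulation

In this section the noise is additive and the server is *calibrated*: it receives once the list of sample gradients at the initial model. Equivalently, it knows the noise vectors and $\nabla F(0)$. The loss is otherwise unknown. By its first property, Theorem 1 also applies to calibrated servers.

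If the data distributions differ, the server uses only a device attaining the maximum in the definition of $M$. In both cases, it therefore works with one dataset $\mathcal D$ and a set $\mathcal S$ of batch sizes whose LCM is $M$.

Call two losses *twins* if, with the same noise vectors, they give the same upload distribution from every model for every $b\in\mathcal S$. The server cannot distinguish twins, so it needs a point that is good for all twins consistent with its calibration.

### B. Optimal Batch-Size Control

The key step is that agreement between twins propagates along SGD with batch size $M$, although no device need ever run that batch size.

**Lemma 2 (Batch Synthesis Principle).** *Let $F_1,F_2$ be twins, and let $Z=\{w:\nabla F_1(w)=\nabla F_2(w)\}$.*

1. *If $w\in Z$, then every possible outcome of (2) on $F_2$, started at $w$ with batch size $M$, lies in $Z$.*
2. *The set $Z$ is invariant under translation by $\eta(z_j-z_{j'})/M$ for all $j,j'$.*
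3. *If $H=2$, the two losses also give the same upload distributions at batch size $M$.*

*Proof:* See Appendix C.

**Theorem 2 (LCM Law).** *Fix $D$ and a calibration list, and consider all additive-noise tasks consistent with it.*

1. *The accuracy floor is at most $144\,\eta L\sigma^2/M$.*
2. *If $D=1$ or $H=2$, it is at most $2^{10}\eta^2L^2H\sigma^2/M$. This holds even if only the noise vectors are known.*
3. *If $|\mathcal D|$ divides $M$, the floor is zero.*

*Proof:* See Appendix D.

Theorems 1 and 2 show that the worst-case floor is $\Theta(1/M)$ when the other parameters are fixed. They also determine the shortest feasible deadline.

**Corollary 1 (Minimum Per-Round Latency).** *Let $\tau^*(\epsilon)$ be the infimum of the deadlines under which $\epsilon$ is attainable for every calibration list. As $\epsilon\to0$ with the other parameters fixed,*
$$\tau^*(\epsilon)=(1+o(1))\,\frac{HW}{\max_kf_k}\,\ln\frac1\epsilon .$$

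*Proof:* Under deadline $\tau$, we have $M=\operatorname{lcm}(1,\dots,\bar b)$ and $\bar b\sim\tau\max_kf_k/(HW)$. For small $\epsilon$, Theorem 1 makes $M\ge c/\epsilon$ necessary and Theorem 2 makes $M\ge C/\epsilon$ sufficient, where $c,C>0$ do not depend on $\epsilon$. The prime number theorem gives $\ln\operatorname{lcm}(1,\dots,\bar b)\sim\bar b$. ∎

By comparison, the guarantee (1) needs a deadline of order $1/\epsilon$. Corollary 1 concerns per-round latency only. The proof of Theorem 2 uses compactness and gives no explicit bound on the number of rounds.

## V. Batch-Size Control with Model-Dependent Noise

We now drop additivity. Call a server *finitely randomized* if the models it sends and outputs are determined by past uploads, the batch sizes used, and a seed taking $n_s<\infty$ values. The batch sizes themselves may vary arbitrarily, for example with a fast-fading channel.

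**Theorem 3 (Largest-Batch Law).** *Consider all tasks satisfying Assumptions 1 and 2.*

1. *A finitely randomized server attains $64\,\mathcal E(\bar b)$, with a number of rounds and a seed size independent of $D$.*
2. *There is $D_0=D_0(N,K,H,\bar b,n_s)$ with the following property. For $D\ge D_0$ and every finitely randomized $N$-round server, there is a task with one shared dataset on which $\|\nabla F(\hat w)\|^2\ge2^{-14}\mathcal E(\bar b)$ always. This holds even if the server is told the centered sample gradients at the initial model.*

*Proof:* See Appendix E.

**Remark 2 (Role of Additivity).** For $H=2$, Theorem 2(2) and Theorem 3 give the server the same side information. The floors have orders $1/M$ and $1/\bar b$, so additivity cannot simply be removed from Theorem 2(2).

**Remark 3 (Slow Fading).** Suppose each device keeps one batch size and has its own data distribution. Then $M=\bar b$. Theorems 1 and 3(1) give the floor $\Theta(\mathcal E(\bar b))$ for unrestricted servers in every dimension, however many devices participate.

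## VI. Numerical Examples

The table compares allocations for devices with a shared data distribution. It evaluates the quantities in the theorems and does not report training experiments.

| Batch sizes | Sum $B$ | Largest $\bar b$ | LCM $M$ |
|---|---|---|---|
| 16, 32, 64, 128 | 240 | 128 | 128 |
| 48, 125 | 173 | 125 | 6,000 |
| 127, 128 | 255 | 128 | 16,256 |
| 125, 127, 128 | 380 | 128 | 2,032,000 |

Powers of two give the smallest possible LCM for their largest batch. On an additive-noise dataset of 6,000 samples, the sizes 48 and 125 let a calibrated server remove the floor entirely, by Theorem 2(3).

## VII. Conclusion

We have determined how the accuracy floor of FL depends on the batch sizes when the server may process uploads freely. It is governed by their LCM for calibrated additive noise, and by their maximum for general noise.

Three questions remain open. The first is the number of rounds needed to approach the LCM floor. The second is whether calibration can be avoided. The third is the factor $1/(\eta LH)$ separating Theorems 1 and 2 when $D\ge2$ and $H\ge3$.

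## Appendix

### A. Proof of Lemma 1

Let $g=\|\nabla F(w)\|$ and $c_t=g+L\,\mathbb E\|w^{(t)}-w\|$. Smoothness gives $\mathbb E\|\nabla F(w^{(t)})\|\le c_t$. Hence, for $t<H$,
$$c_t\le g+\eta L\nu+\eta L\sum_{s<t}c_s .$$
By induction, $c_t\le(g+\eta L\nu)(1+1/H)^t$, so
$$\frac1H\sum_{t<H}c_t\le(e-1)(g+\eta L\nu).\tag{4}$$
Since $m(w)=\frac1H\sum_{t<H}\mathbb E\nabla F(w^{(t)})$, its distance from $\nabla F(w)$ is at most
$$\frac1H\sum_{t<H}(c_t-g)\le(e-2)g+(e-1)\eta L\nu .$$
This proves (3). The $\xi_s$ are martingale differences of variance at most $\sigma^2/b$, which gives the stated $\nu$. ∎

We record two consequences of (3). First,
$$\|\nabla F(w)\|\le4\|m(w)\|+8\eta L\nu.\tag{5}$$
Second, two losses with the same $m$ and a common bound $\nu$ satisfy
$$\|\nabla F_1(w)\|\le7\|\nabla F_2(w)\|+16\eta L\nu.\tag{6}$$

### B. Proof of Theorem 1

We use a Möbius map of finite order, a classical solution of Babbage's equation. For $r\in[\eta L/5,\eta L/4]$, so that $r\le1/8$, define $u$ and $a\in(0,\pi]$ by
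$$u(\theta)=2\arg(1+re^{i\theta}),\qquad \cos\frac a2=\sqrt{1-r^2}\,\cos\frac\pi H .$$
Choose $r$ so that $a/\pi$ is rational. This is possible because $a=\pi$ for $H=2$, while $a$ is continuous and strictly increasing in $r$ for $H\ge3$. Since $r\le1/(4H)$,
$$a\le\pi\sin(a/2)\le\pi\sqrt{\pi^2/H^2+r^2}\le10/H .$$

*Periodicity.* Let $R(\theta)=\theta-u(\theta)+a$. In the variable $\omega=e^{i\theta}$, this is the map $\omega\mapsto e^{ia}(\omega+r)/(r\omega+1)$, with matrix
$$\frac1{\sqrt{1-r^2}}\begin{pmatrix}e^{ia/2}&re^{ia/2}\\ re^{-ia/2}&e^{-ia/2}\end{pmatrix}.$$
The determinant is $1$ and the trace is $2\cos(\pi/H)$. The eigenvalues $e^{\pm i\pi/H}$ are distinct, so the $H$-th power of the matrix is $-I$. By continuity, there is one integer $n_0$ with
$$R^H(\theta)=\theta+2\pi n_0\quad\text{for all }\theta.\tag{7}$$

*Losses.* Since $u(0)=u(\pi)=0<u(\pi/2)$, there is $\phi_1\in(0,\pi/2)$ with $u(\phi_1)=u(\phi_2)$, where $\phi_2=\phi_1+\pi/2$. Put $\rho=\sqrt{\mathcal E(M)}/(8L)$ and
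$$F_i'(w)=\frac\rho\eta\,u\Big(\frac w\rho+\phi_i\Big).$$
Then $F_1'(0)=F_2'(0)$. The bound $|u'|\le2r/(1-r)\le\eta L$ gives $L$-smoothness. As $u$ is odd and periodic with $|u|\le\pi r$, each $F_i$ is periodic with oscillation at most $\pi^2r\rho^2/\eta\le3L\rho^2\le\Delta$.

*Noise.* Let $M_k=M$ in the shared case and $M_k=\operatorname{lcm}(\mathcal S_k)$ otherwise. On device $k$, use
$$z=\frac\rho\eta(2\pi M_k\,\chi-a),\qquad \chi\sim\operatorname{Bernoulli}(q_k),\qquad q_k=\frac a{2\pi M_k}.$$
Since $q_k$ is rational, a finite dataset realizes this law. Its mean is zero, and its variance is at most $2\pi M_ka\rho^2/\eta^2\le63M\rho^2/(\eta^2H)\le\sigma^2$.

*Uploads.* In the coordinate $\theta=w/\rho+\phi_i$, a step whose batch contains $n$ samples with $\chi=1$ is
$$\theta\mapsto R(\theta)-2\pi nM_k/b .$$
Here $b$ divides $M_k$, and $R$ commutes with shifts by $2\pi$. By (7), the upload is
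$$w+2\pi\rho\,(n_0-JM_k/b),\qquad J\sim\operatorname{Binomial}(Hb,q_k).$$
This law does not depend on $i$.

*Separation.* We have $|u(\theta)|\ge2|\sin(u(\theta)/2)|\ge2r|\sin\theta|/(1+r)$. The two phases differ by $\pi/2$, so
$$\tfrac12\big(F_1'(w)^2+F_2'(w)^2\big)\ge\tfrac12\Big(\frac{16}9\Big)^2\frac{L^2\rho^2}{25}\ge2^{-10}\mathcal E(M).$$
By induction over rounds, $\hat w$ has the same law on both tasks. Taking expectations completes the proof. ∎

### C. Proof of Lemma 2

We need a finite form of the uniqueness of monotone transport maps [13].

*Fact.* Let $U_i=\nabla h_i$, where $h_1,h_2$ are differentiable and strictly convex. If $A$ is finite and $U_1(A)=U_2(A)$, then $U_1=U_2$ on $A$.

Indeed, both maps are injective, so the Fenchel–Young inequality gives
$$\sum_{x\in A}\langle x,U_2x\rangle\le\sum_{x\in A}\big[h_1(x)+h_1^*(U_2x)\big]=\sum_{x\in A}\big[h_1(x)+h_1^*(U_1x)\big]=\sum_{x\in A}\langle x,U_1x\rangle .$$
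By symmetry, the two ends are equal. Each Fenchel–Young inequality is then an equality, so $U_2x=U_1x$.

*Notation.* Let $P_i=\mathrm{id}-\eta\nabla F_i$. Since $\eta L\le1/2$, this map is bijective and is the gradient of a strictly convex function. Let $\mathsf t_s$ denote translation by $s$. Let $\mathcal N_b$ be the finite set of values of $-\eta$ times an average of $b$ noise vectors. The possible rounds at batch size $b$ are the bijections
$$X^i_{\mathbf s}=\mathsf t_{s_H}P_i\cdots\mathsf t_{s_1}P_i,\qquad\mathbf s\in\mathcal N_b^H .$$
The set $Z$ is the set of fixed points of $\psi=P_2^{-1}P_1$.

*Step 1: $\psi$ is a symmetry of the uploads.* Fix $b\in\mathcal S$, and let $\mathcal Q(x)$ be the support of the upload from $x$. It is common to the twins.

The last noise term $s_H$ is independent of the others and has the same law for both losses. Its characteristic function is real analytic and equals $1$ at the origin, so it is nonzero on a dense set. Dividing by it shows that
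$$P_i\mathsf t_{s_{H-1}}P_i\cdots\mathsf t_{s_1}P_i(x)$$
has the same law for $i=1,2$. Call its support $\mathcal A(x)$. Then
$$P_i\big(\mathcal Q(P_i^{-1}y)\big)=\bigcup_{s\in\mathcal N_b}\mathcal A(y+s)$$
does not depend on $i$. Taking $y=P_1x$ gives
$$\psi(\mathcal Q(x))=\mathcal Q(\psi x).\tag{8}$$

*Step 2: $Z$ is invariant under rounds and their inverses.* If $x\in Z$, then (8) shows that $\psi$ permutes the finite set $\mathcal Q(x)$. The Fact, applied to $P_1$ and $P_2$, gives $\mathcal Q(x)\subset Z$.

If $y\in Z$, then (8) shows that $\psi$ permutes the finite set $\{x:y\in\mathcal Q(x)\}$. This set likewise lies in $Z$. Thus $Z$ is invariant under the group $\mathcal G$ generated by all $X^2_{\mathbf s}$ with $\mathbf s\in\mathcal N_b^H$ and $b\in\mathcal S$.

*Step 3: $\mathcal G$ contains the rounds of batch size $M$.* Fix a noise vector $z_0$ and put $s_0=-\eta z_0$, which belongs to every $\mathcal N_b$. Let $\Lambda$ be the additive group generated by the sets $\mathcal N_b-s_0$ for $b\in\mathcal S$. It contains $\eta(z_j-z_0)/b$ for every $j$ and every $b\in\mathcal S$.

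The integers $M/b$, $b\in\mathcal S$, have greatest common divisor $1$. By Bézout's identity, $1/M$ is an integer combination of the numbers $1/b$. Hence $\eta(z_j-z_0)/M\in\Lambda$, and $\mathcal N_M\subset s_0+\Lambda$.

Put $Y=\mathsf t_{s_0}P_2$ and $C_t(d)=Y^t\mathsf t_dY^{-t}$. Then
$$X^2_{(s_0+d_1,\dots,s_0+d_H)}=C_0(d_H)\,C_1(d_{H-1})\cdots C_{H-1}(d_1)\,Y^H.\tag{9}$$
Taking all $d_t=0$ gives $Y^H\in\mathcal G$. Taking a single nonzero $d_t$ gives $C_t(d)\in\mathcal G$ for all $0\le t<H$, $b\in\mathcal S$, and $d\in\mathcal N_b-s_0$. Since $C_t(d+d')=C_t(d)C_t(d')$, this extends to all $d\in\Lambda$.

By (9), $\mathcal G$ contains every round of batch size $M$, which proves part 1. It also contains the translations $C_0(d)$ for $d\in\Lambda$, which proves part 2.

*Step 4: The case $H=2$.* Here $\mathcal A(x)=P_i(P_ix+\mathcal N_b)$. Apply the Fact to the maps $s\mapsto P_i(P_ix+s)$. It gives $X^1_{\mathbf s}=X^2_{\mathbf s}$ for all $\mathbf s\in\mathcal N_b^2$ and $b\in\mathcal S$. Step 3 expresses each round of batch size $M$ as a product of these maps and their inverses, by a formula that does not depend on the loss. Those rounds therefore also coincide, which proves part 3. ∎

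### D. Proof of Theorem 2

Let $\mathcal F$ be the class of admissible losses consistent with the server's information, normalized by $F(0)=0$. Fix $\epsilon$ strictly above the asserted bound. We first prove the following claim.

*Claim.* For each $F\in\mathcal F$ there is a point $w_F$ such that $\|\nabla\tilde F(w_F)\|^2<\epsilon$ for every twin $\tilde F\in\mathcal F$ of $F$.

*Part 1.* Run SGD on $F$ from $0$ with batch size $M$ for $nH$ steps. Smoothness and $\eta L\le1$ give
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\frac\eta2\mathbb E\|\nabla F(w_t)\|^2+\frac{\eta^2L\sigma^2}{2M}.$$
Sum over $t$ and apply Jensen's inequality within each block of $H$ steps:
$$\frac1n\sum_{j<n}\mathbb E\|m(w_{jH})\|^2\le\frac{2\Delta}{\eta nH}+\frac{\eta L\sigma^2}M .$$
Here $m$ refers to batch size $M$, for which $\eta L\nu\le\sigma\sqrt{\eta L/M}$. By (5), for large $n$ some possible value $w_F$ of some $w_{jH}$ has $\|\nabla F(w_F)\|^2<\epsilon$. Calibration gives $0\in Z$ for every twin in $\mathcal F$. Lemma 2(1) then gives $w_F\in Z$, so every such twin has the same gradient there.

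*Part 2, $H=2$.* By Lemma 2(3), twins have the same $m$ at batch size $M$. Hence (6) gives, at every point,
$$\|\nabla\tilde F\|\le7\|\nabla F\|+32\,\eta L\sigma\sqrt{H/M}.\tag{10}$$
Since $F$ is smooth and bounded below, $\inf\|\nabla F\|=0$. The claim follows.

*Part 2, $D=1$.* It again suffices to prove (10). If the noise vanishes, use (6) with $\nu=0$. Otherwise, let $d$ be the smallest gap between distinct noise values.

Suppose $d>\sigma\sqrt{HM}$. For independent noise values $z,z'$,
$$\mathbb E|z|\le\mathbb E|z-z'|\le\mathbb E|z-z'|^2/d\le2\sigma^2/d .$$
Thus $\nu=2\sigma\sqrt{H/M}$ is valid at every batch size, and (6) gives (10).

Suppose $d\le\sigma\sqrt{HM}$. If $Z$ were empty, one of the two increasing gradient-step maps would exceed the other everywhere, and the mean uploads would differ. So $Z$ is nonempty. By Lemma 2(2), every point is within $\eta d/(2M)$ of $Z$. Hence $|\tilde F'-F'|\le\eta Ld/M\le\eta L\sigma\sqrt{H/M}$, which gives (10).

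*Part 3.* If $|\mathcal D|$ divides $M$, then $0\in\mathcal N_M$. By Lemma 2(1), $Z$ contains every $H$-th iterate of exact gradient descent on $F$ from $0$. The gradients at these iterates tend to zero. This completes the proof of the claim.

*Construction of the server.* By the Arzelà–Ascoli theorem and $\|\nabla F(0)\|^2\le2L\Delta$, the class $\mathcal F$ is compact under locally uniform convergence of gradients.

Enumerate all triples $(x_j,\omega_j,b_j)\in\mathbb Q^D\times\mathbb Q^D\times\mathcal S$. Let $\Sigma_j(F)$ be the characteristic function at $\omega_j$ of the upload from $x_j$ with batch size $b_j$. Then
$$\mathsf d(F,\tilde F)=\sum_{j\ge1}2^{-j}\,|\Sigma_j(F)-\Sigma_j(\tilde F)|$$
is a continuous pseudometric on $\mathcal F$. By continuity in $x$ and $\omega$, it vanishes exactly on twins.

For each $F$, the set $\{\tilde F\in\mathcal F:\|\nabla\tilde F(w_F)\|^2\ge\epsilon\}$ is compact and contains no twin of $F$. Its $\mathsf d$-distance from $F$ is therefore at least some $3r_F>0$. Cover $\mathcal F$ by finitely many open $\mathsf d$-balls with centers $F^{(i)}$ and radii $r_i=r_{F^{(i)}}$, and put $r=\min_ir_i$.

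The server estimates finitely many $\Sigma_j$ by empirical means and sets the remaining estimates to zero. With enough terms and rounds, the weighted error is below $r$ with probability arbitrarily close to one, uniformly over $\mathcal F$. The server selects an index $i$ whose estimated distance is below $r_i+r$, or $i=1$ if there is none, and outputs $w_{F^{(i)}}$.

When the estimate is accurate, such an index exists and its true distance is below $3r_i$. The squared gradient at the output is then below $\epsilon$. Otherwise it is uniformly bounded, because there are finitely many possible outputs. Every target above $\epsilon$ is therefore attainable, and $\epsilon$ can be taken arbitrarily close to the asserted bound. ∎

### E. Proof of Theorem 3

**Part 1.** The output $0$ attains $2L\Delta$. For the other term of $\mathcal E(\bar b)$, use one device with batch size $\bar b$. Set
$$\hat m_n=\frac{w_n-\text{upload}}{\eta H},\qquad w_{n+1}=w_n-s\hat m_n .$$
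Write $g_n=\|\nabla F(w_n)\|$ and $\nu^2=(H-1)\sigma^2/\bar b$. By (3),
$$\langle\nabla F(w_n),m(w_n)\rangle\ge g_n^2/8-8\eta^2L^2\nu^2 .$$
The derivation of (4) also holds with root-mean-square norms. Since $\eta L\nu\le\sigma$, it gives $\mathbb E[\|\hat m_n\|^2\mid w_n]\le9(g_n+\sigma)^2$. Therefore
$$\mathbb EF(w_{n+1})\le\mathbb EF(w_n)-s\big(\mathbb Eg_n^2/8-8\eta^2L^2\nu^2\big)+9Ls^2\big(\mathbb Eg_n^2+\sigma^2\big).$$
Take $s=1/(L\sqrt N)$, sum over $n<N$, and output a uniformly chosen iterate. The error is at most $64\eta^2L^2\nu^2+o(1)$ as $N\to\infty$, uniformly in the task and in $D$. Since $\nu^2<H\sigma^2/\bar b$, part 1 follows.

**Part 2.** We use a resisting oracle [14]. The use of fresh noise directions followed by smooth interpolation comes from Drori and Shamir [15]. Our additional ingredient is a gradient that turns once around a hidden plane during each round.

We rely on the following form of Wells's extension theorem [16, Thm. 3.4]. Suppose triples $(v,\varphi,g)$ satisfy, for all ordered pairs,
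$$\varphi'\le\varphi+\tfrac12\langle g+g',v'-v\rangle+\tfrac L4\|v-v'\|^2-\tfrac1{4L}\|g-g'\|^2.\tag{11}$$
Let $h(w)=\inf\{\varphi+\langle g,w-v\rangle+\frac L2\|w-v\|^2\}$, with the infimum over the triples. Then
$$F=\operatorname{conv}\big(h+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2$$
has an $L$-Lipschitz gradient, with $F(v)=\varphi$ and $\nabla F(v)=g$. Here $\operatorname{conv}$ denotes the convex envelope. The formula also gives $F\ge\inf h=\inf\{\varphi-\|g\|^2/(2L)\}$.

Set
$$\delta^2=\frac{\mathcal E(\bar b)}{2L^2H},\qquad\lambda=\frac{\delta\sqrt H}{4\pi},\qquad\ell=\frac L7,\qquad\gamma=\ell\lambda .$$
Then $\gamma^2=\mathcal E(\bar b)/(1568\pi^2)\ge2^{-14}\mathcal E(\bar b)$.

The dataset has $2\bar b$ samples, with labels $\zeta_1=2\bar b-1$ and $\zeta_j=-1$ for $j>1$. The labels have mean zero and variance $2\bar b-1$. Every average $\bar\zeta$ of at most $\bar b$ labels satisfies $|\bar\zeta|\ge1$.

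*Step 1: Prescribing the uploads.* We build an ordered list of distinct *roots*, beginning with $0$. When a root $w$ is listed, assign it orthonormal vectors $e_{w,1},\dots,e_{w,H-1}$. Choose them orthogonal to $w$, to all earlier roots, and to all earlier assigned vectors. Declare that the upload from $w$ will be
$$w-\delta\sum_{s=1}^{H-1}\bar\zeta_se_{w,s},\tag{12}$$
where $\bar\zeta_s$ is the average label in the $s$-th batch. The centered sample gradients at $0$ will be $\zeta_j(\delta/\eta)e_{0,1}$, and they may be disclosed now.

Round by round, list every model that the server could send under any seed, any batch sizes, and any earlier uploads (12). Finally, list every possible output. The length of the list is bounded in terms of $N,K,H,\bar b,n_s$. For large $D$, all required vectors therefore exist, as does a plane $\Pi\cong\mathbb C$ orthogonal to all roots and assigned vectors.

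A *node* with root $w$ and depth $t\in\{0,\dots,H-1\}$ is a point $y=w-\delta\sum_{s\le t}\bar\zeta_se_{w,s}$, labeled by $w$ and $t$. There are finitely many nodes. For another node $y'$ of depth $t'$, orthogonality gives
$$\|y-y'\|^2\ge\begin{cases}\|w-y'\|^2+t\delta^2,&\text{if }y'\text{ has an earlier root},\\ |t-t'|\,\delta^2,&\text{if }y'\text{ has the same root}.\end{cases}\tag{13}$$

*Step 2: Assigning phases.* We give each node a phase $\Theta\in[-2\pi,2\pi]$ such that
$$|\Theta-\Theta'|\le\|y-y'\|/\lambda .$$
Process the roots in order, giving the first one phase $0$. At a new root $w$, McShane's Lipschitz extension [17], clipped to $[-2\pi,2\pi]$, supplies a phase $\Theta_0$ compatible with all earlier nodes. Give its depth-$t$ nodes the phase $\Theta_t=\Theta_0\pm2\pi t/H$, with one sign chosen so that all these phases stay in range.

For a node $y'$ with an earlier root,
$$|\Theta_t-\Theta'|^2\le|\Theta_0-\Theta'|^2+8\pi\cdot\frac{2\pi t}H\le\frac{\|w-y'\|^2+t\delta^2}{\lambda^2}.$$
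For the same root, $(2\pi|t-t'|/H)^2\le|t-t'|\delta^2/\lambda^2$. By (13), the Lipschitz bound is preserved in both cases.

*Step 3: Constructing the loss.* For a node $y$ of depth $t$, define
$$g=\gamma e^{i\Theta_t}\in\Pi,\qquad x=-\eta\gamma\sum_{s<t}e^{i\Theta_s}\in\Pi,\qquad v=y+x,\qquad\varphi=\langle g,x\rangle .$$
For any two nodes, $\|g-g'\|\le\ell\|v-v'\|$, and
$$\varphi'-\varphi-\tfrac12\langle g+g',v'-v\rangle=\tfrac12\langle g'-g,x+x'\rangle.\tag{14}$$

Suppose the roots differ, and let $y$ have the later one. By (13), $\|x\|\le\eta\gamma t\le\delta\sqrt t\le\|v-v'\|$. Thus $\|x+x'\|\le3\|v-v'\|$, and (14) has absolute value at most $\frac32\ell\|v-v'\|^2$.

Suppose the roots agree. Then $\|g-g'\|\le2\pi\gamma|t-t'|/H$ and $\|x+x'\|\le2\eta\gamma H$. The absolute value of (14) is at most
$$2\pi\eta\gamma^2|t-t'|\le\ell\delta^2|t-t'|\le\ell\|v-v'\|^2 .$$

Since $\frac32\ell+\ell^2/(4L)\le L/4$, condition (11) holds. The resulting loss satisfies $F(0)=0$ and
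$$\inf F\ge-\eta H\gamma^2-\gamma^2/(2L)\ge-\Delta .$$

*Step 4: Constructing the samples.* For $0<t<H$, the sum defining $x$ is a rotated proper partial sum of consecutive $H$-th roots of unity, so $x\ne0$. Together with (13), this shows that $v$ determines the root and depth of its node.

Put $e_{w,H}=0$. Around the points $v$, take disjoint balls of a common radius $\kappa$. On the ball of a node with root $w$ and depth $t$, define
$$V(v+p)=\frac\delta\eta\langle e_{w,t+1},p\rangle\Big(1-\frac{\|p\|^2}{\kappa^2}\Big)^2,$$
and let $V=0$ elsewhere. This function is continuously differentiable, and $\nabla V(v)=(\delta/\eta)e_{w,t+1}$.

With $c=\|p\|^2/\kappa^2$, the gradient of $V$ is $(\delta/\eta)e_{w,t+1}$ multiplied by a symmetric matrix with eigenvalues $(1-c)^2$ and $(1-c)(1-5c)$. Both lie in $[-1,1]$, so $\|\nabla V\|\le\delta/\eta$. The sample losses $l(\cdot\,;j)=F+\zeta_jV$ therefore have unbiased gradients with variance at most $2\bar b\delta^2/\eta^2\le\sigma^2$.

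Started at a root, (2) passes through the points $v$ of that root's nodes. After $H$ steps, its displacement in $\Pi$ is $-\eta\gamma\sum_{s<H}e^{i\Theta_s}=0$. The upload is thus exactly (12). By induction over rounds, every model that the server sends or outputs is a root, and $\|\nabla F\|=\gamma$ at every root. ∎
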